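# Decentralized Wireless Averaging with Minimum Energy and Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the decentralized wireless federated learning model of Chen et al., $N$ workers hear the same superposed signal, each in its own receiver noise. This paper asks what these $N$ receivers are worth compared with the single receiver of a parameter server. We determine the least energy with which every worker can learn the average of $N$ vectors in the unit ball of $\mathbb R^d$ to root-mean-square error $\alpha$. For $d\to\infty$ and $1/N\ll\alpha\ll1$, the energy per worker, in units of $d/N^2$ times the noise variance, is
$$(1+o(1))\Big(\frac1{N\alpha^2}+8\ln\frac1\alpha\Big).$$
A server needs $(1+o(1))/\alpha^2$, even with a free downlink. At $\alpha=N^{-1/2}$ the two costs are $4\ln N$ and $N$, and every linear decentralized protocol also needs order $N$. Using receiver noise alone, our algorithm asymptotically matches the Gaussian mechanism of a trusted curator, even when all other workers collude.

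## I. Introduction

The communication step of federated learning computes an average. A wireless channel suits this task because it adds simultaneous transmissions. Chen, Yu, Zou, Yu and Cheng [1] used this property to remove the parameter server (PS). In their algorithm DWFL, each worker listens to the sum of the others. They argue that DWFL keeps the centralized convergence rate and that superposition improves differential privacy (DP).

Removing the server has another consequence: every sum is now measured $N$ times in independent noise. Colluding workers can pool these measurements to attack a neighbor. Honest workers would like to pool them for accuracy, but must do so over the same noisy channel. Simply forwarding them costs as much energy as making the original transmission $N$ times stronger.

This leads to two questions. Can the extra receivers make a decentralized network more energy-efficient than a PS? If so, exactly what does pooling cost?

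We answer both with Decentralized Wireless Echo Averaging (DWEA). Workers transmit their data once and represent each received coordinate as an angle $\theta$. They then repeatedly broadcast their posterior means of $e^{\mathrm jn\theta}$, for increasing $n$. The channel adds these guesses into an almost noiseless encoding of $\theta$, although no worker yet knows $\theta$ accurately. If the guesses have mean square $q$, one nat of information costs about $2/(q(1-q))$. Holding $q$ near $1/2$ gives the constant $8$.

Our contributions are the following.

- We find the minimum energy over all interactive protocols, with exact leading constants (Theorem IV.3). The term $1/(N\alpha^2)$ is the cost with an $N$-antenna server. The term $8\ln(1/\alpha)$ is four times the Shannon cost of coherently broadcasting an average that is already known.
- We prove that a PS cannot obtain this saving, and that linear protocols such as DWFL gain nothing over a PS for $\alpha\gg N^{-1/2}$ (Theorems IV.3 and IV.4).
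- We show that DWEA attains trusted-curator accuracy against $N-1$ colluders, and apply it to strongly convex learning (Theorems IV.1 and IV.2, Corollary IV.1).

## II. Related Work

Privacy from superposition and receiver noise was developed for a PS by Seif et al. [2] and by Liu and Simeone [3]. Liu et al. [4] studied the additional leakage to a multi-antenna server. Decentralized versions appear in [1] and [5]. Both mix their receptions linearly.

Nokleby et al. [6] obtained nearly order-optimal energy bounds for consensus with digital links and path loss. Bounded nonlinear transmissions and noncoherent over-the-air consensus were analyzed in [7] and [8]. Martinez-Gost et al. [9] obtain exponentially small error once a single worker's symbol can be resolved, which lies outside our range $\alpha\gg1/N$. We know of no earlier protocol on the channel of [1] that improves on the order $1/\alpha^2$ in this range.

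Several ingredients have precedents. Quitin et al. [10] pool receivers by over-the-air forwarding to one destination. Phase-modulated aggregation appears in [11], and analog codes built from increasing frequencies appear in [12]. Ben-Yishai and Shayevitz [13] save feedback power by modulo reduction. Amador and Weill [14] study populations that learn from noisy observations of their average action. Our outer code is a real-number code in the manner of Wolf [15]. Our converse uses fingerprinting with a beta prior [16] and the relation between information and estimation error [17], [18]. The new elements are the posterior-mean schedule, its analysis in a finite network, and the matching converse.

## III. Preliminaries and Model

Worker $k\in[N]$ holds $x_k\in\mathbb R^d$ with $\|x_k\|\le1$, and $\bar x=\frac1N\sum_kx_k$. As in [1], workers transmit and listen simultaneously, and the channel gain depends only on the sender. We absorb that gain and the noise level into the transmitted symbol. In real slot $t$, worker $i$ then receives
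$$v_i^{(t)}=\sum_{k\ne i}s_k^{(t)}+m_i^{(t)},$$
where the $m_i^{(t)}$ are independent $\mathcal N(0,1)$. Adding its own symbol, it equivalently observes
$$y_i^{(t)}=S^{(t)}+m_i^{(t)},\qquad S^{(t)}=\sum_ks_k^{(t)}.$$
Workers do not know their receiver noise. The update printed in [1] subtracts a term containing $m_i^{(t)}$, and we read DWFL without that term.

A *protocol* has a finite number of slots. The symbols of worker $i$, and its output $\hat x_i$, are functions of $x_i$, its earlier receptions, and random coins, which may be shared.

**Definition III.1.** A protocol has *error* $\alpha$ and *energy* $\Lambda$ if, for every input and every worker $i$,
$$\mathbb E\|\hat x_i-\bar x\|^2\le\alpha^2,\qquad \mathbb E\sum_t\big(s_i^{(t)}\big)^2\le\frac{d\Lambda}{N^2}.$$
Let $\Lambda^*$ be the infimum of energies that achieve error $\alpha$. Define $\Lambda^*_{\rm PS}$ likewise when there is only one receiver, whose observations are fed back to all workers immediately, exactly and for free.

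**Definition III.2.** A protocol is *$\rho$-private* if changing any one $x_k$ changes the joint view of all other workers by Rényi divergence at most $a\rho$, at every order $a>1$.

This is zero-concentrated DP against honest-but-curious colluders. It implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP, is preserved by post-processing, and adds under composition. Adding standard Gaussian noise to a function of sensitivity $\Delta$ gives $\rho=\Delta^2/2$ [19].

We use two further facts.

- **I-MMSE [17].** Let $X$ have finite second moment and let $m$ be an independent standard Gaussian vector. Then $I(X;\sqrt gX+m)=\frac12\int_0^g\mathrm{mmse}(s)\,ds$. Here $\mathrm{mmse}(s)$ is the minimum mean square error of $X$ given $\sqrt sX+m$, which is continuous and nonincreasing in $s$.
- **Gaussian concentration.** An $\ell$-Lipschitz function of $m$ deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2\ell^2)}$.

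Information is measured in nats, $\mathrm j=\sqrt{-1}$, and distances between angles are taken on the circle.

## IV. Algorithm and Analysis

DWEA has a data energy $\lambda>0$ and a target gain $M\le N$. It uses a linear isometry $Q:\mathbb R^d\to\mathbb R^{d'}$, specified together with its decoder in Theorem IV.2.

> **Algorithm 1: DWEA, at worker $i$**
>
> 1. *Encoding.* Compute $Qx_i$.
> 2. *Exchange.* Transmit $\sqrt{d\lambda}\,Qx_i/N$. Obtain $y_i=\sqrt{d\lambda}\,Q\bar x+z_i$, where $z_i$ is receiver noise.
> 3. *Echo.* Run the procedure of Lemma IV.4 separately on each coordinate of $y_i$, obtaining $\hat u_i$.
> 4. *Decoding.* Estimate a sparse vector $\mathbf e_i$ of gross errors. Output $\hat x_i=Q^\top(\hat u_i-\mathbf e_i)/\sqrt{d\lambda}$.

### A. Analysis on Privacy Leakage

**Theorem IV.1.** *DWEA is $\rho$-private with $\rho=2d\lambda/N$.*

*Proof.* Changing $x_k$ moves the mean of each $y_i$ by at most $2\sqrt{d\lambda}/N$. Thus $(y_1,\dots,y_N)$ is a Gaussian mechanism with squared sensitivity at most $4d\lambda/N$. Steps 3 and 4 never use the inputs. The colluders' view is therefore a randomized function of $(y_1,\dots,y_N)$ and their own inputs. ∎

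**Remark IV.1.** For $M=N$, Theorem IV.2 gives $\alpha^2\le(1+o(1))\,2d/(N^2\rho)$. This is the error of a trusted curator's Gaussian mechanism.

Compare one DWFL exchange, in which worker $k$ sends $c(x_k+\mathcal N(0,\sigma^2I))$. The resulting estimate of $\bar x$ has squared error $d((N-1)\sigma^2+c^{-2})/N^2$. The colluders see $x_k$ in noise of variance $\sigma^2+c^{-2}/(N-1)$. At equal $\rho$, its squared error is $N-1$ times the curator's.

### B. Analysis on Accuracy and Convergence Rate

Fix $\varepsilon\in(0,1/40]$ and an integer $L\ge25$. Let $K$ be the least power of two with $K\ge M^{1/(2L)}$, and put
$$A=2/\varepsilon,\qquad \xi=\ln M/\sqrt M .$$
Throughout, $M$ is sufficiently large given $\varepsilon$ and $L$, and estimates are uniform in $N\ge M$. Note that $K^{22}\xi\to0$. Positive constants $c,C$ depend only on $\varepsilon$. An event is *negligible* if its probability is $O(e^{-c\ln^2M})$. By Hoeffding's inequality, an average of $N$ independent, uniformly bounded variables is within $\xi$ of its mean outside a negligible event.

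In an *echo slot*, worker $k$ chooses $\phi_k\in\mathbb C$ and transmits $\phi_k/N$ in two real slots. Worker $i$ observes $Z+m_i$, where $Z=\frac1N\sum_k\phi_k$ and $m_i$ has independent standard real and imaginary parts. The *cost* of the slot is $\max_k\mathbb E|\phi_k|^2$. We call $Z$ a *$B$-carrier* if $\big||Z|/B-1\big|\le\sqrt\xi$.

The first lemma restores the amplitude of a carrier and can also double its angle.

**Lemma IV.1.** *Let $n\in\{1,2\}$, $B\ge2$ and $B'>0$. There is an echo slot with $|\phi_k|\le8B'$ and the following property. Given an earlier $B$-carrier $Z$ with argument $\theta$, the new sum $Z'$ satisfies*
$$Z'/B'=(1+O(\xi))e^{\mathrm jn\theta}+\chi,\qquad \mathbb E|\chi|^2\le\frac{C_0}{B^2N}.$$
*The factor $1+O(\xi)$ is real, $C_0$ is absolute, and $|\chi|\le\xi$ outside a negligible event.*

*Proof.* Put $\nu=(1-n/B^2)^{-1}\in[1,2]$ and
$$\Phi(v)=\nu^{1+n}v^ne^{n(1-\nu|v|^2)/2}.$$
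Then $|\Phi|\le8$, and $\Phi$ is Lipschitz with an absolute constant. Take $\phi_k=B'\Phi((Z+m_k)/B)$.

Multiplying the density of $v=Z+m_k$ by $e^{-n\nu|v|^2/(2B^2)}$ gives $\nu^{-1}e^{-n|Z|^2/(2B^2)}$ times a circular Gaussian density with mean $Z/\nu$. The $n$th moment of that density is $(Z/\nu)^n$. Hence
$$\mathbb E[\phi_k/B'\mid Z]=e^{\mathrm jn\theta}\big(re^{(1-r^2)/2}\big)^n,\qquad r=|Z|/B.$$
The last factor is $1+O((r-1)^2)$. The remainder $\chi$ is an average of independent, centered, bounded terms of variance $O(B^{-2})$. ∎

Next we consider an ideal experiment. A *schedule* is a list of amplitudes $a_t>0$ and integer frequencies $n_t\ge1$, beginning with $(a_0,n_0)=(A,1)$. For $\theta$ uniform on the circle, observe
$$W_t=a_te^{\mathrm jn_t\theta}+m_t .$$
Given a prefix $w$ of the observations, the posterior $\pi_w$ has density proportional to
$$\exp\Big(\mathrm{Re}\sum_ta_tw_te^{-\mathrm jn_t\vartheta}\Big).\tag{1}$$
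For this prefix define $\mu_n(w)=\int e^{\mathrm jn\vartheta}d\pi_w(\vartheta)$ and $q_n=\mathbb E|\mu_n(W)|^2$. Then $1-q_n$ is the minimum mean square error of $e^{\mathrm jn\theta}$, so further observations never decrease $q_n$. Also $q_n=\mathbb E\cos n(\theta-\theta')$, where $\theta'$ is an independent draw from the posterior.

Rotating each $w_t$ by $n_t\psi$ shifts the posterior by $\psi$. Thus $\mathbb E[\mu_ne^{-\mathrm jn\theta}\mid\theta]$ and $\mathbb E[|\mu_n|^2\mid\theta]$ do not depend on $\theta$. Both have mean $q_n$, so
$$\mathbb E[\mu_n\mid\theta]=q_ne^{\mathrm jn\theta},\qquad \mathbb E[|\mu_n|^2\mid\theta]=q_n.\tag{2}$$
Write $\mu^{(t)}$ and $q^{(t)}$ for these quantities at frequency $n_t$, using the observations before slot $t$. By (2), workers who send $a_t\mu^{(t)}/q^{(t)}$ produce $a_te^{\mathrm jn_t\theta}$ on average, at cost $a_t^2/q^{(t)}$.

**Lemma IV.2.** *There is a schedule of $O(\ln K)$ slots with $q^{(t)}\ge\frac12-\varepsilon$ for $t\ge1$ and*
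$$\sum_{t\ge1}a_t^2/q^{(t)}\le(8+36\varepsilon)\ln K,$$
*after which $q_n\ge\frac12$ for all $0\le n\le80K$.*

*Proof.* The estimator $W_0/A$ shows that $1-q_1\le2/A^2$. At every stage, therefore,
$$|q_n-q_{n-1}|\le\mathbb E|e^{\mathrm j(\theta-\theta')}-1|\le\sqrt{2(1-q_1)}\le\varepsilon .$$

While some $n\le80K$ has $q_n<\frac12$, take the least such $n$. It satisfies $q_n\ge\frac12-\varepsilon$. Append a slot at frequency $n$, with the amplitude that raises $q_n$ to exactly $\frac12+\varepsilon$. No frequency is chosen twice, so this deterministic construction ends.

Let $I_t=I(\theta;W_t\mid W_0,\dots,W_{t-1})$, $I=I(\theta;W)$ and $P=\sum_{t\ge0}a_t^2$. By I-MMSE, $I_t\ge\frac12a_t^2(\frac12-\varepsilon)$ for $t\ge1$. Consequently
$$\sum_{t\ge1}\frac{a_t^2}{q^{(t)}}\le\frac{8I}{(1-2\varepsilon)^2},\qquad P\le A^2+5I.\tag{3}$$

Divide the circle into $\lceil160\pi K\sqrt P\rceil$ equal arcs. Within one arc, the noiseless signal vectors are at distance at most $1$. Hence
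$$I\le\ln\lceil160\pi K\sqrt P\rceil+\tfrac12 .$$
With (3), this gives $I\le(1+o(1))\ln K$ and the stated bound.

Finally, each appended slot raises its $q_n$ by at least $\varepsilon$. That increase equals the mean square change of $\mu_n$, which is at most $2I_t$ by Pinsker's inequality. So at most $2I/\varepsilon$ slots are appended. ∎

We now run this schedule in the actual network.

**Lemma IV.3.** *For each $B\ge2$ there is a block of $O(\ln K)$ echo slots, in which every worker always has $\sum|\phi_k|^2\le C\ln K$. Given a $B$-carrier with argument $\theta$, it has the following properties.*

*(a) Its cost is at most $(8+40\varepsilon)\ln K$.*

*(b) Outside a negligible event, its last sum is an $A$-carrier whose argument is within $K^{10}\xi$ of $K\theta$.*

*(c) Each worker estimates $\theta$ within $1/K$ with probability at least $1-K^{-c}$.*

*Proof.* **Construction.** Put $r=2\pi/(80K)$. The average of $\cos n\Delta$ over $1\le n\le16K$ is at least $\cos(\pi/5)>0.8$ when $|\Delta|\le r/2$. It is at most $\pi/16<0.2$ when $|\Delta|\ge1/K$.

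Sample $O(\ln K)$ of these frequencies uniformly. By Hoeffding's inequality on a grid of $O(K)$ angles, and the Lipschitz bound $16K$, some sample approximates this average within $0.1$ everywhere. Fix that sample and call its cosine average $\Gamma$. Then
$$\Gamma(\Delta)\ge0.7\ \text{ for }|\Delta|\le r/2,\qquad \Gamma(\Delta)\le0.3\ \text{ for }|\Delta|\ge1/K.\tag{4}$$

Append these frequencies to the schedule of Lemma IV.2 as *check slots*, with equal amplitudes whose squares sum to $\varepsilon\ln K$. Then append the slot $(A,K)$. All new slots have $q^{(t)}\ge\frac12$, so
$$\sum_{t\ge1}a_t^2/q^{(t)}\le(8+39\varepsilon)\ln K\le9\ln K.\tag{5}$$
Produce slot $0$ by Lemma IV.1 with $n=1$ and $B'=A$. In slot $t\ge1$, each worker sends $a_t\mu^{(t)}/q^{(t)}$, evaluated on its actual observations in this block.

**Tracking.** Write the sum in slot $t$ as $a_te^{\mathrm jn_t\theta}+\delta_t$, and put $D_t=\sum_{s\le t}a_s|\delta_s|$. Worker $k$ observes $W_{k,t}+\delta_t$, where the $W_k$ are independent copies of the ideal observations given $\theta$.

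The perturbation changes the exponent in (1) by a function bounded by $D_{t-1}$. Along the segment from the ideal to the actual observations, the derivative of $\mu^{(t)}$ is the posterior covariance of that function with $e^{\mathrm jn_t\vartheta}$. So $\mu^{(t)}$ changes by at most $D_{t-1}$.

By Lemma IV.1, (2) and Hoeffding's inequality, outside a negligible event we have $D_0\le C\xi$ and
$$|\delta_t|\le\frac{a_t}{q^{(t)}}(D_{t-1}+\xi)\qquad(t\ge1).$$
Thus $D_t+\xi\le(1+a_t^2/q^{(t)})(D_{t-1}+\xi)$, and (5) yields
$$D_t\le CK^9\xi=o(\sqrt\xi).\tag{6}$$
This proves (b). It also shows that the actual $\mu^{(t)}$ has mean square $q^{(t)}+o(1)$. With (5), this proves (a). The sure bound follows from (5), $|\mu^{(t)}|\le1$ and $q^{(t)}\ge\frac13$.

**A short list.** Consider the ideal posterior just before the check slots. Since $q_n\ge\frac12$ for $n\le80K$,
$$\mathbb E\,\Big|\frac1{80K}\sum_{n=1}^{80K}e^{\mathrm jn(\theta-\theta')}\Big|^2\ge\frac12 .$$
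The integrand is at most $1$, and at most $\frac14$ when $|\theta-\theta'|\ge r$. Hence $F=\pi_W([\theta-r,\theta+r])$ has mean at least $\frac13$, and $\Pr(F\ge\frac16)\ge\frac16$. By rotation, this holds for every fixed $\theta$.

The gradient of $\ln F$ with respect to the noise is a difference of two averages of noiseless signal vectors. Its norm is at most $2\sqrt P\le C\sqrt{\ln K}$. Gaussian concentration first gives $\mathbb E\ln F\ge-C\sqrt{\ln K}$, and then
$$\Pr\big(F<e^2K^{-\varepsilon/100}\big)\le K^{-c}.$$

Each worker evaluates (1) on its actual observations. It lists the multiples $\vartheta$ of $r$ for which $[\vartheta-2r,\vartheta+2r]$ has mass at least $K^{-\varepsilon/100}$. The list has at most $4K^{\varepsilon/100}$ entries. By (6), actual and ideal masses differ by a factor at most $e^2$. So the list contains the grid point nearest $\theta$, except with probability $2K^{-c}$.

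**Checking.** The worker outputs the listed $\vartheta$ that maximizes
$$\frac1{\varepsilon\ln K}\,\mathrm{Re}\sum_{t\text{ check}}a_t(W_{i,t}+\delta_t)e^{-\mathrm jn_t\vartheta},$$
or $0$ if the list is empty. By (6), this score equals $\Gamma(\theta-\vartheta)+o(1)$ plus a Gaussian term of variance $1/(\varepsilon\ln K)$. The check noise is independent of the list. Hence all these Gaussian terms have absolute value below $0.19$, except with probability $8K^{0.01\varepsilon-0.018\varepsilon}$. Now (4) gives (c), after decreasing $c$. ∎

Chaining blocks gives the scalar echo procedure. We first magnify the angle, so that the angular drift of the blocks has no leading-order effect.

**Lemma IV.4.** *Suppose worker $i$ holds $y_i=u+z_i$, where $u\in\mathbb R$ is arbitrary and the $z_i$ are independent $\mathcal N(0,1)$. For a suitable $L=L(\varepsilon)$, there is a procedure with $O(\ln M)$ echo slots and cost at most $(4+21\varepsilon)\ln M$ whose outputs satisfy $\mathbb E(\hat u_i-u)^4\le C\ln^2M$. Moreover, there are events $G_i$ of probability at least $1-M^{-c_1}$ such that*
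$$|\hat u_i-u|\le\tau:=\frac{\ln^2M}{\sqrt M}\ \text{ on }G_i,\qquad \mathbb E\big[(\hat u_i-u)^2\mathbf 1_{G_i}\big]\le\frac{1+C_1\varepsilon}{M}.$$
*Here $c_1=c_1(\varepsilon)>0$, and $C_1$ is absolute.*

*Proof.* **Magnifying.** Set
$$\omega=\frac1{\varepsilon\sqrt{\ln K}},\qquad 2^H=K^{11},\qquad B_h=\max\{A,\,2^{-h/2}\sqrt{\ln K}\}.$$
Workers first send $B_0e^{\omega^2/2}e^{\mathrm j\omega y_k}$. The sum is $Z_0=B_0e^{\mathrm j\omega u}(1+\chi_0)$, where $\chi_0$ is centered and $\mathbb E(\mathrm{Im}\,\chi_0)^2\le e^{\omega^2}\omega^2/N$. They then apply Lemma IV.1 with $n=2$ to produce $Z_1,\dots,Z_H$, with amplitudes $B_h$ and remainders $\chi_h$. All this costs at most $C\ln K$.

Outside a negligible event, every $|\chi_h|\le\xi$, every $Z_h$ is a $B_h$-carrier, and
$$\arg Z_0=\omega u+\eta_0,\qquad \arg Z_h=2\arg Z_{h-1}+\eta_h .$$
Here $|\eta_0|\le|\mathrm{Im}\,\chi_0|/(1-\xi)$ and $|\eta_h|\le2|\chi_h|$. Define the real number
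$$\psi=\omega u+\sum_{h=0}^H2^{-h}\eta_h .$$
On the circle, $2^H\psi=\arg Z_H$, and $\psi$ is within $2\xi$ of $\arg Z_0$.

**Unwrapping.** Suppose we know an angle $\theta$ within $1/n$, and know $n\theta$ within $\delta\le1$. Among the $n$ preimages of the second estimate, the one nearest the first is within $\delta/n$ of $\theta$.

Run $\ell$ blocks, each started from the last sum of its predecessor, and apply this rule backwards with $n=K$. By Lemma IV.3, a worker whose decodings all succeed learns the initial argument within $K^{-\ell}+2K^9\xi$.

Run $12$ blocks from $Z_0$. They give $\psi$ modulo $2\pi$ within $K^{-11}=2^{-H}$. Run $L$ blocks from $Z_H$. They give $2^H\psi$ within $K^{10}/\sqrt M$. One more unwrapping gives $\psi$ modulo $2\pi$ within $1/(K\sqrt M)$. Worker $i$ takes the real representative nearest $\omega y_i$ and divides it by $\omega$ to obtain $\hat u_i$.

**Error.** We always have $|\hat u_i-y_i|\le\pi/\omega$, which gives the fourth moment bound. Let $G_i$ be the event that none of the negligible events occurs, that all decodings of worker $i$ succeed, and that $|\omega z_i|\le1$. Its complement has probability $O(LK^{-c})\le M^{-c_1}$. On $G_i$,
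$$\hat u_i-u=\omega^{-1}\sum_h2^{-h}\eta_h+o(M^{-1/2}),$$
which is at most $\tau$ in absolute value. By Minkowski's inequality, its $L^2$ norm on $G_i$ is at most
$$\frac{e^{\omega^2/2}}{(1-\xi)\sqrt N}+\frac1\omega\sum_{h\ge1}\frac{2^{1-h}\sqrt{C_0}}{B_{h-1}\sqrt N}+o(M^{-1/2})\le\frac{1+4\sqrt{C_0}\,\varepsilon+o(1)}{\sqrt M}.$$

**Cost.** The total cost is at most $C\ln K+(L+12)(8+40\varepsilon+o(1))\ln K$. The negligible events are covered here by the sure bound in Lemma IV.3. Since $L\ln K\le\frac12\ln M+L$, choosing $L$ large gives the claim. ∎

**Theorem IV.2.** *For every $\varepsilon_0>0$ there are $M_0$ and $d_0$ with the following property. If $N\ge M\ge M_0$, $d\ge d_0$ and $\lambda>0$, then DWEA uses $O(d\ln M)$ slots and achieves*
$$\alpha^2\le\frac{1+\varepsilon_0}{M\lambda},\qquad \Lambda\le\lambda+(4+\varepsilon_0)\ln M .$$

*Proof.* Put $g=\lceil4/c_1\rceil$, $b=\lceil2g/\varepsilon\rceil$ and $n=b+2g$. Let $V\subset\mathbb R^n$ consist of the evaluations of polynomials of degree below $b$ at $n$ distinct points. No nonzero vector in $V$ is $2g$-sparse. By compactness,
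$$\|\mathbf e\|\le C\,\mathrm{dist}(\mathbf e,V)\quad\text{for every }2g\text{-sparse }\mathbf e.\tag{7}$$
The map $Q$ pads its input with zeros, splits it into groups of $b$ coordinates, and maps each group isometrically onto $V$. For $d\ge b/\varepsilon$ we have $d'\le(1+\varepsilon)^2d$.

Consider one worker and one group, with true value $u\in V$ and echo output $\hat u=u+\Delta$. The decoder chooses a sparsest $g$-sparse $\mathbf e$ with $\mathrm{dist}(\hat u-\mathbf e,V)\le\sqrt n\,\tau$. If none exists, it takes $\mathbf e=0$. Its error is at most $\|\Delta-\mathbf e\|$. The $n$ coordinates use independent noise, so their good events are independent. There are three cases.

- *No good event fails.* Then $\mathbf e=0$. The contribution to the mean square error is at most $n(1+C_1\varepsilon)/M$.
- *Between $1$ and $g$ fail.* The restriction $\mathbf e^*$ of $\Delta$ to the failed coordinates is feasible. Applying (7) to $\mathbf e-\mathbf e^*$ bounds the error by $C\tau$. The contribution is $O(M^{-c_1}\tau^2)=o(1/M)$.
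- *More than $g$ fail.* This has probability $O(M^{-4})$. By (7), the error is always at most $C(\|\Delta\|+\tau)$. By Cauchy–Schwarz, the contribution is $O(M^{-2}\ln M)$.

Summing over the groups and rescaling,
$$\alpha^2\le\frac{d'}d\cdot\frac{1+C_1\varepsilon+o(1)}{M\lambda},\qquad \Lambda\le\lambda+\frac{d'}d(4+21\varepsilon)\ln M .$$
Take $\varepsilon$ small. ∎

Repeating DWEA gives a learning algorithm whose guarantee covers every worker's model and the entire transcript.

**Corollary IV.1.** *Let every admissible local loss $f_k$ be strongly convex, with $(1/\gamma)$-Lipschitz gradient and condition number at most $\kappa$, where $\kappa>1$. Suppose the minimizer $x^*$ of $\frac1N\sum_kf_k$ has norm at most $R$, and $\|x-\gamma\nabla f_k(x)\|\le G$ whenever $\|x\|\le R$. For $N$ and $d$ above an absolute constant, there is a $T$-round algorithm that is $\rho$-private with respect to each $f_k$ and satisfies*
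$$\max_i\big(\mathbb E\|x_i^{(T)}-x^*\|^2\big)^{1/2}\le\Big(1-\frac1\kappa\Big)^TR+\frac{3G\kappa^{3/2}}N\sqrt{\frac d\rho},\qquad \Lambda\le\frac{N\rho}{2d}+5T\ln N .$$

*Proof.* Start from zero. In round $t$, apply DWEA to the vectors $\big(x_k^{(t-1)}-\gamma\nabla f_k(x_k^{(t-1)})\big)/G$, multiply by $G$, and project onto the ball of radius $R$. Use $M=N$, $\varepsilon_0=\frac13$ and $\lambda=N\rho_t/(2d)$, where $\rho_t\propto(1-1/\kappa)^{2(T-t)/3}$ and $\sum_t\rho_t=\rho$.

All models are post-processings of earlier exchanges, so privacy follows by composition. The gradient steps are $(1-1/\kappa)$-Lipschitz, and their average fixes $x^*$. The maximum root-mean-square error therefore obeys
$$E_t\le(1-1/\kappa)E_{t-1}+G\sqrt{8d/(3N^2\rho_t)}.$$
Unroll this using $\sum_t(1-1/\kappa)^{T-t}\rho_t^{-1/2}\le(3\kappa/2)^{3/2}\rho^{-1/2}$, and add the energies. ∎

### C. Analysis on Minimum Energy

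For the converse, stretch each slot to a unit time interval on which the symbols are constant. Let $Y_i$ be the integral of $S$ plus an independent Brownian motion. Its increments over the slots are the observations $y_i^{(t)}$. All informations and conditional expectations below are also conditioned on the coins.

For processes, put $\langle X,X'\rangle=\int\mathbb E[X_tX_t']\,dt$, with norm $\|\cdot\|$. For a set $J$ of receivers and a random variable $U$, let $\Pi_{J,U}$ be the orthogonal projection
$$(\Pi_{J,U}X)_t=\mathbb E\big[X_t\mid U,\ Y_J[0,t]\big].$$
The next lemma is a form of the identity in [18].

**Lemma IV.5.** *If $U$, $U'$ and the inputs are jointly independent of the channel noise, then*
$$I(U;Y_J\mid U')=\frac{|J|}2\big\|\Pi_{J,(U,U')}S-\Pi_{J,U'}S\big\|^2 .$$

*Proof.* Fix a slot, and condition on $U'$ and the past of $Y_J$. The new increments $Y'$ depend on $U$ only through the current value of $S$. So $I(U;Y')=I(S;Y')-I(S;Y'\mid U)$. A fraction $s$ of the slot is a Gaussian observation of $S$ with signal-to-noise ratio $|J|s$. Apply I-MMSE to both terms, use Pythagoras' theorem, and sum over the slots. ∎

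We can now prove the main result.

**Theorem IV.3.** *Let $d\to\infty$, $\alpha\to0$ and $N\alpha\to\infty$, at any relative rates. Then*
$$\Lambda^*=(1+o(1))\Big(\frac1{N\alpha^2}+8\ln\frac1\alpha\Big),\qquad \Lambda^*_{\rm PS}=\frac{1+o(1)}{\alpha^2}.$$
*The lower bounds hold uniformly over all $d\ge1$.*

*Proof.* Put $M=\min\{N,\alpha^{-2}\}$, which tends to infinity. We have
$$8\ln\frac1\alpha-4\ln M=4\max\Big\{0,\ln\frac1{N\alpha^2}\Big\}=o\Big(\frac1{N\alpha^2}+\ln M\Big).$$
It therefore suffices to prove the first formula with $4\ln M$ as its second term. The upper bound is Theorem IV.2 with $\lambda=(1+\varepsilon_0)/(M\alpha^2)$ and arbitrarily small $\varepsilon_0$.

For the lower bound, let $\beta=\ln M$. Draw $p\in[-1,1]^d$ with independent coordinates of density proportional to $(1-p_l^2)^{\beta-1}$. This density is at most $\sqrt\beta$, and $\mathbb Ep_l^2=1/(2\beta+1)$. Given $p$, draw independent $\zeta_k\in\{\pm1\}^d$ with independent coordinates and mean $p$. Set $x_k=\zeta_k/\sqrt d$.

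Split each signal into the part determined by the worker's observations and the rest:
$$\hat s_k=\Pi_{\{k\}}s_k,\qquad \tilde s_k=s_k-\hat s_k .$$
Put $\hat\Lambda=\frac Nd\sum_k\|\hat s_k\|^2$ and $\tilde\Lambda=\frac Nd\sum_k\|\tilde s_k\|^2$. Orthogonality and Cauchy–Schwarz give
$$\hat\Lambda+\tilde\Lambda\le\Lambda,\qquad \sum_k\|\tilde s_k\|\le\sqrt{d\tilde\Lambda}.\tag{8}$$

**Step 1: the inputs must reach the network.** Let $\Delta=\sqrt d(\hat x_1-\bar x)$. Differentiating the product distribution gives
$$(1-p_l^2)\,\partial_l\mathbb E[\Delta_l\mid p]=\mathbb E\Big[\Delta_l\sum_k(\zeta_{kl}-p_l)\,\Big|\,p\Big].$$
Integrating by parts against the prior,
$$\sum_k\mathbb E\,\Delta^\top(\zeta_k-p)=2\beta\,\mathbb E\,p^\top\Delta\ge-\sqrt{2\beta}\,d\alpha=-o(d).$$
Put $\Delta^{k}=\Delta+(\zeta_k-p)/N$, whose $L^2$ norm is at most $\sqrt d(\alpha+1/N)$. Then
$$\sum_k\mathbb E\,(\Delta^{k})^\top(\zeta_k-p)\ge(1-o(1))d.\tag{9}$$

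Write $Y=Y_{[N]}$. For $k\ne1$, the vector $\Delta^k$ is determined by $(Y,p,\zeta_{-k})$. Let $I_k=I(\zeta_k;Y\mid p,\zeta_{-k})$. Relative entropy from a product measure is superadditive, so Pinsker's inequality in each coordinate gives
$$\mathbb E\big\|\mathbb E[\zeta_k\mid Y,p,\zeta_{-k}]-p\big\|^2\le2I_k .$$
Apply Cauchy–Schwarz in (9), using $\mathbb E\|\zeta_1-p\|^2\le d$ for the term $k=1$. This yields
$$1-o(1)\le\Big(\alpha+\frac1N\Big)\Big(1+\sum_{k\ne1}\sqrt{2I_k/d}\Big).\tag{10}$$
Given $\zeta_{-k}$ and the past of $Y$, all signals other than $s_k$ are known, and so is $\hat s_k$. Lemma IV.5 thus gives $2I_k\le N\|\tilde s_k\|^2$. By (8) and (10),
$$\tilde\Lambda\ge\frac{1-o(1)}{N\alpha^2}.\tag{11}$$

**Step 2: the average must reach each worker.** From $(Y_i,\zeta_i)$, worker $i$ estimates $p$ with mean square error at most $d(\alpha+N^{-1/2})^2\le4d/M$. The Gaussian maximum-entropy bound and $H(\zeta_i)\le d\ln2$ give
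$$I(p;Y_i)\ge\frac d2\ln\frac M{8\pi e\beta}-d\ln2=(1-o(1))\frac d2\ln M .$$
On the other hand, $\frac N2\hat s_i$ is a predictor of $S$ from $Y_i$. By Lemma IV.5,
$$2I(p;Y_i)\le\|S-\Pi_{\{i\}}S\|^2\le\Big\|S-\frac N2\hat s_i\Big\|^2 .$$
Expanding the square and using $\sum_i\hat s_i=S-\sum_i\tilde s_i$, the terms $\|S\|^2$ cancel:
$$\frac1N\sum_i\Big\|S-\frac N2\hat s_i\Big\|^2=\frac{d\hat\Lambda}4+\sum_i\langle S,\tilde s_i\rangle .$$
The process $\tilde s_i$ is fixed by $\Pi_{\{i\},\zeta_i}$ and annihilated by $\Pi_{\{i\}}$. Lemma IV.5 therefore gives
$$\langle S,\tilde s_i\rangle=\big\langle\Pi_{\{i\},\zeta_i}S-\Pi_{\{i\}}S,\ \tilde s_i\big\rangle\le\sqrt{2I(\zeta_i;Y_i)}\,\|\tilde s_i\|\le\sqrt{2d}\,\|\tilde s_i\| .$$
Combining these bounds with (8),
$$(1-o(1))\ln M\le\hat\Lambda/4+\sqrt{2\tilde\Lambda}.\tag{12}$$

**Step 3: combining.** By (8), (11) and (12),
$$\Lambda+4\sqrt{2\Lambda}\ge(1-o(1))\Big(\frac1{N\alpha^2}+4\ln M\Big).$$
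The right side tends to infinity, so the square root is of lower order. This proves the first formula.

With a PS, (10) still holds, but $Y$ is a single process and $2I_k\le\|s_k\|^2$. Hence $\Lambda\ge(1-o(1))/\alpha^2$. Sending $\sqrt d\,x_k/(N\alpha)$ without coding attains this bound. ∎

Finally we show that the nonlinearity of the echo is necessary. Call a protocol *linear* if each symbol is a fixed affine function of the sender's input and earlier receptions, plus artificial noise generated from the coins. Its output rule may be arbitrary. Examples include amplify-and-forward, gossip, and DWFL on the losses $\frac12\|x-x_k\|^2$.

**Theorem IV.4.** *If a linear protocol has $\eta:=(\Lambda/N)^{1/3}\in(0,1)$, then*
$$\alpha^2\ge\Big(1-\frac1N\Big)^2\frac{(1-\eta)^3}{\Lambda+\pi^2}.$$
*In particular, linear protocols need energy $(1-o(1))/\alpha^2$ for $N^{-1/2}\ll\alpha\ll1$, and energy $\Omega(N)$ at $\alpha=N^{-1/2}$.*

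*Proof.* Stack the slots into vectors. Then
$$S=\sum_k\mathbf A_kx_k+\sum_k\mathbf B_km_k+S_0,$$
where each $\mathbf B_k$ is strictly lower triangular and $S_0$ depends only on the coins. Since $\mathbb E\|S\|^2\le d\Lambda$, some $i$ has $\|\mathbf B_i\|_F^2\le d\Lambda/N=\eta^3d$.

Give worker $i$ the input $0$ and all others the input $x$. Put $\mathbf A=\sum_{k\ne i}\mathbf A_k$. Averaging the energy bounds at $\pm x$ shows that $\|\mathbf A\|_{\rm op}^2\le d\Lambda$. Reveal the coins and all other workers' noise to worker $i$. Its observation is then equivalent to $(I+\mathbf B_i)^{-1}\mathbf Ax+m_i$.

Splitting the singular values, write $\mathbf B_i=\mathbf B'+\mathbf B''$ with $\|\mathbf B'\|_{\rm op}\le\eta$ and $\operatorname{rank}\mathbf B''\le\eta d$. The kernel of $\mathbf B''(I+\mathbf B')^{-1}\mathbf A$ has dimension at least $(1-\eta)d$. On this kernel,
$$(I+\mathbf B_i)^{-1}\mathbf Ax=(I+\mathbf B')^{-1}\mathbf Ax .$$
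So the Fisher information in each of its unit directions is at most $d\Lambda/(1-\eta)^2$.

In an orthonormal basis of the kernel, give the coordinates of $x$ independent priors proportional to $\cos^2(\pi\sqrt d\,t/2)$ on $|t|\le d^{-1/2}$. Each prior has Fisher information $\pi^2d$. The van Trees inequality [20] bounds each coordinate's mean square error below by the reciprocal of the sum of these two informations. Sum over the coordinates and use $\bar x=(1-1/N)x$. ∎

## V. Conclusion

We determined the minimum energy of averaging on the channel of DWFL. The $N$ receivers divide the server's cost by $N$, and pooling them adds $8\ln(1/\alpha)$ to leading order. For $1/N\ll\alpha\le N^{-1/2}$, one algorithm attains both this minimum and the privacy of a trusted curator's Gaussian mechanism under full collusion.

The results are asymptotic. The thresholds $M_0$ and $d_0$ are large, and we report no experiments. For bounded $d$, padding with zeros gives the optimal order but leaves the exact constant open. The construction also relies on the assumption of [1] that gains depend only on the sender. How much of the saving survives receiver-dependent gains remains open.
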